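\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{\sc Optimal Stopping Under Switching Regimes of Arbitrary Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the infinite-horizon optimal stopping of a switching diffusion with locally Lipschitz coefficients and continuous payoffs, when the finitely many regimes last for positive random times with arbitrary laws. Atoms and singular parts are allowed, so transition rates need not exist.

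Under tail and boundary conditions, the value function is the unique viscosity solution, subject to a transversality condition, of a system of HJB equations driven by the hazard measures. This extends a theorem of Oliveira and Perkowski, which requires continuous rates. For a nondegenerate one-dimensional diffusion and a locally H\"older stopping cost, we also show that the value function is locally semiconcave, hence a difference of two convex functions, at every age of the regime at which the cumulative hazard has a finite upper right Dini derivative. At any other age this fails for Brownian motion and a suitable Lipschitz cost. If the rates exist and are locally bounded, it holds at all ages for any continuous cost.
\end{abstract}

\section{Introduction}
In the theory of Real Options, the decision to abandon a project is an optimal stopping problem (Dixit and Pindyck \cite{DP}). If the project is subsidized, the level of support changes from time to time, and the chance of a change depends on the \emph{age} of the current level, that is, on how long it has been in force. Oliveira and Perkowski \cite{OP} model this by a switching diffusion whose transition rates are continuous functions of the age. Their main result, Theorem 4.1, identifies the value function as the only viscosity solution of a system of Hamilton--Jacobi--Bellman (HJB) equations in a uniformly integrable class. For constant rates and in dimension one, their Theorem 5.1 is a verification result for solutions that are differences of two convex functions (DC).

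Support schemes are often reviewed on dates fixed in advance. The duration of a regime then has atoms, and there are no transition rates. The state process is in general not Feller (see Hurth and Strickler \cite{HS}), the value function may jump as the age varies, and an optimal stopping time need not exist.

Viscosity characterizations for Markov switching were obtained by Pemy and Zhang \cite{PZ}, Liu \cite{Liu} and, under ambiguity, Lv, Wu, Xiong and Zhang \cite{Lv}. Dai and Menoukeu-Pamen \cite{DM} cover Feller processes with bounded continuous payoffs, including a class of semi-Markov processes. Control and stopping of semi-Markov processes without diffusion are studied by Bandini and Confortola \cite{BC}, who assume a hazard rate, and by Chen, Guo and Liao \cite{CGL}. General random horizons are treated by martingale methods in Choulli and Alsheyab \cite{CA}. The DC property is known for time-homogeneous one-dimensional problems: see Dayanik and Karatzas \cite{DK}, Lamberton and Zervos \cite{LZ} and, for the reduction of two Markov regimes to that case, Egami and Kevkhishvili \cite{EK}. These arguments rest on ordinary differential equations, whereas the age makes the problem parabolic.

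In this work we allow arbitrary laws for the durations and prove two results.
\begin{itemize}
\item[(1)] We formulate the HJB system with hazard measures in place of rates. Assuming a tail condition, and that the boundary is not reached on a review date, we show that a viscosity solution with the right boundary values is the value function if and only if it satisfies a transversality condition. If the tail condition is locally uniform and the boundary is regular, the value function is such a solution (Theorem \ref{main}). This contains \cite[Theorem 4.1]{OP} for continuous solutions.
\item[(2)] In the nondegenerate one-dimensional case with a locally H\"older cost, we determine exactly the ages at which the solution is DC for all data. They are the ages where the cumulative hazard has a finite upper right Dini derivative (Theorem \ref{onedim}), so almost every age qualifies. For the continuous rates of \cite{OP} every age qualifies, and continuity of the cost is enough.
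\end{itemize}
The main new tool is Proposition \ref{key}. It shows that, in a one-dimensional parabolic obstacle problem, a Lipschitz bound in time for the obstacle \emph{at one instant} passes to the solution without logarithmic loss, even if the obstacle is only continuous in space.

Section \ref{s2} introduces the process and Section \ref{s3} the stopping problem. Section \ref{s4} contains the viscosity characterization, and Section \ref{s5} the one-dimensional results.

\section{The stochastic process}\label{s2}
The regime $\theta_s$ takes values in $\Theta=\{1,\dots,k\}$ and switches at times $\nu_1<\nu_2<\cdots$. Its age $\zeta_s$ grows at unit speed and is reset to $0$ at each switch. Sums over $j$ always exclude the current regime $i$.

\begin{assumption}\label{Ahaz}
For $j\ne i$, $\Lambda_{ij}$ is a Borel measure on $(0,\bar t_i)$, where $0<\bar t_i\le\infty$, and it is finite on $(0,t]$ for $t<\bar t_i$. The measure $\Lambda_i=\sum_j\Lambda_{ij}$ has atoms of size at most $1$, and has infinite mass if $\bar t_i<\infty$.
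\end{assumption}

Starting from age $t$ in regime $i$, the law of the first switch is determined by
\[
P(\nu_1\in ds,\ \theta_{\nu_1}=j)=P(\nu_1\ge s)\,\Lambda_{ij}(t+ds),
\]
and the process then restarts from $(0,j)$. Only finitely many switches occur in bounded time. Every semi-Markov process on $\Theta$ with positive holding times has this form: the display with $t=0$ defines $\Lambda_{ij}$, and if a holding time law ends with an atom, we continue $\Lambda_{ij}$ periodically over the ages that are never reached. The model of \cite{OP} is the case $\bar t_i=\infty$ and $\Lambda_{ij}(dt)=\lambda_{ij}(t)dt$, with $\lambda_{ij}$ continuous on $[0,\infty)$.

The economic indicator takes values in an open set $D\subseteq\R^n$ and solves
\[
dX_s=\alpha(X_s,\theta_s)ds+\sigma(X_s,\theta_s)dW_s,
\]
where the Brownian motion $W$ is independent of $\theta$. We write $X^i$ for the solution with the regime frozen at $i$, and $\cL_i=\alpha(\cdot,i)\cdot\nabla+\frac12\mathrm{Tr}[\sigma\sigma^T(\cdot,i)\nabla^2]$ for its generator.

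\begin{assumption}\label{Asde}
The functions $\alpha(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz, and $X^i$ stays in $D$ for all times.
\end{assumption}

The process $Z=(X,\zeta,\theta)$ is strong Markov in the augmented filtration of $(W,\theta)$. Starting from $z=(x,t,i)$, the processes
\begin{equation}\label{M}
M^j_s=1_{\{\nu_1\le s,\,\theta_{\nu_1}=j\}}-\Lambda_{ij}((t,t+s\wedge\nu_1])
\end{equation}
are martingales.

\section{Optimal stopping problem}\label{s3}
Let $I\subseteq D$ be open, with boundary $\partial I$ and closure $\overline I$ taken in $D$, and let $T^I$ be the hitting time of $\partial I$. The states are the points $z=(x,t,i)$ with $x\in\overline I$ and $0\le t<\bar t_i$. A set of states is \emph{bounded} if $t$ is bounded on it and $x$ stays in a compact subset of $D$.

The running payoff $\Pi$, the abandonment cost $h$ and the interest rate $r$ are functions of $(x,i)$. We put $g=-h$ and $\rho_s=\int_0^sr(Z_u)du$. If $\cS$ is the set of stopping times $\tau\le T^I$, the problem is
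\[
V^*(z)=\sup_{\tau\in\cS}J(z,\tau),\qquad
J(z,\tau)=E_z\Big[\int_0^\tau e^{-\rho_s}\Pi(Z_s)ds+e^{-\rho_\tau}g(Z_\tau)1_{\{\tau<\infty\}}\Big].
\]
Fix open sets $D_N\uparrow D$ with $D_N\Subset D_{N+1}$, and set $T_N=N\wedge\inf\{s:X_s\notin D_N\}$.

\begin{assumption}\label{Atail}
The functions $\Pi,h,r$ are continuous and, for every state $z$,
\[
\varepsilon_N(z)=\sup_{\tau\in\cS}E_z\Big[1_{\{T_N\le\tau,\,T_N<T^I\}}\Big(\int_{T_N}^\tau e^{-\rho_s}\Pi^+(Z_s)ds+e^{-\rho_\tau}|h(Z_\tau)|1_{\{\tau<\infty\}}\Big)\Big]
\]
tends to $0$ as $N\to\infty$.
\end{assumption}

No sign is imposed on $r$. The assumption makes $J$ well defined and $V^*$ finite. Moreover,
\begin{equation}\label{trunc}
J(z,\tau)\le J(z,\tau')+2\varepsilon_N(z)\qquad\text{if }\tau,\tau'\in\cS\text{ and }\tau\wedge T_N\le\tau'\le\tau.
\end{equation}

\begin{assumption}\label{Abd}
For initial points $x\in I$, almost surely on $\{T^I<\infty\}$, the age $\zeta_{T^I-}$ is not an atom of $\Lambda_{\theta_{T^I-}}$.
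\end{assumption}

This holds if $I=D$, if there are no atoms, or if $P_x(X^i_s\in\partial I)=0$ for all $x\in I$, $s>0$ and $i$. By independence, it implies that almost surely no switch occurs at $T^I$.

Assumptions \ref{Ahaz}--\ref{Abd} are in force throughout. The next one is used only to prove that $V^*$ solves the HJB system.

\begin{assumption}\label{Aex}
The convergence $\varepsilon_N\to0$ is uniform on bounded sets. From every $x\in\partial I$, each $X^i$ leaves $\overline I$ immediately, almost surely.
\end{assumption}

For instance, all the assumptions on the diffusion and the payoffs hold if $I=D=\R^n$, the coefficients are Lipschitz, $\Pi,h,r$ are continuous, $\Pi$ and $h$ grow polynomially, and $\inf r$ is large enough.

\section{HJB equations}\label{s4}
Write $\Delta_jv(x,t,i)=v(x,0,j)-v(x,t,i)$. Formally, the HJB system is
\begin{equation}\label{HJB}
\min\Big\{-d_tv-(\cL_iv-rv+\Pi)\,dt-\sum_j\Delta_jv\,\Lambda_{ij}(dt),\ \ v-g\Big\}=0.
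\end{equation}
We call $v$ \emph{admissible} if it is bounded on bounded sets and each $t\mapsto v(\cdot,t,i)$ is c\`adl\`ag with values in $C(I)$, for locally uniform convergence. At a single age, \eqref{HJB} becomes the jump condition
\begin{equation}\label{jump}
v(x,t-,i)=\max\Big\{g(x,i),\ v(x,t,i)+\sum_j\Delta_jv(x,t,i)\Lambda_{ij}(\{t\})\Big\},\quad x\in I,\ 0<t<\bar t_i.
\end{equation}
For admissible $v$, this implies that $v\ge g$ for $x\in I$ and that $v$ jumps only at atoms. The boundary condition is, for $x\in\partial I$,
\begin{equation}\label{bc}
v(x,t,i)=g(x,i),\quad\text{and}\quad\lim_{(y,s)\to(x,t)}v(y,s,i)=g(x,i)\ \text{ if }\Lambda_i(\{t\})=0.
\end{equation}
Finally, the transversality condition is
\begin{equation}\label{trans}
\lim_{N\to\infty}E_z\big[e^{-\rho_{T_N}}|v(Z_{T_N})|1_{\{T_N<T^I\}}\big]=0\quad\text{for every }z.
\end{equation}

\subsection{Dynamic programming principle}
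The following principle is classical; see El Karoui \cite{ElK}. We recall the argument because it also gives \eqref{trans}.

\begin{prop}\label{DPP}
The function $V^*$ is Borel and satisfies \eqref{trans}. For every stopping time $\delta\le T_N\wedge T^I$,
\[
V^*(z)=\sup_{\tau\in\cS}E_z\Big[\int_0^{\tau\wedge\delta}e^{-\rho_s}\Pi(Z_s)ds+e^{-\rho_\tau}g(Z_\tau)1_{\{\tau<\delta\}}+e^{-\rho_\delta}V^*(Z_\delta)1_{\{\tau\ge\delta\}}\Big].
\]
\end{prop}
\begin{proof}
Let $V_{N,l}$ be the value over the times $\tau\wedge T_N\wedge T^I$, where $\tau$ takes values in $2^{-l}\mathbb N_0$. By backward induction, $V_{N,l}$ is Borel and has an optimal rule that is Borel in $z$. The payoff is bounded and right-continuous up to $T_N$. Rounding stopping times upwards and using \eqref{trunc}, we get $V^*=\sup_{N,l}V_{N,l}$. Hence $V^*$ is Borel, and $\epsilon$-optimal rules can be chosen measurably in $z$.

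Following such a rule after $\delta$ proves ``$\ge$''. For ``$\le$'', truncate and round $\tau-\delta$ in the same way on $\{\tau\ge\delta\}$. Backward induction then bounds the conditional payoff after $\delta$ by $V^*(Z_\delta)$.

Following an $\epsilon$-optimal rule after $T_N$ on $\{V^*(Z_{T_N})>0\}$ shows that $(V^*)^+$ contributes at most $\varepsilon_N(z)$ to the expectation in \eqref{trans}. So does $(V^*)^-$, since $V^*\ge g$.
\end{proof}

\begin{lemma}\label{cont}
Under Assumption \ref{Aex}, $V^*$ is admissible and satisfies \eqref{jump} and \eqref{bc}.
\end{lemma}
\begin{proof}
By \eqref{trunc}, $V^*$ is bounded on bounded sets.

\textbf{Equicontinuity in $x$:} Let $x_l,x_l'\to x\in I$, and let $t_l\to t<\bar t_i$ monotonically. We claim that $V^*(x_l,t_l,i)-V^*(x_l',t_l,i)\to0$.

The joint law of the age at the first switch and the new regime converges in total variation. If $t_l\ge t$, the limit is the law from $(t,i)$. If $t_l<t$, the limit switches immediately to $j$ with probability $\Lambda_{ij}(\{t\})$, and otherwise starts from $(t,i)$. We can therefore couple the regime paths so that, with probability tending to $1$, the $l$-th path is the limit path with its switching times shifted by $t-t_l$.

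Drive the solutions from $x_l$ and $x_l'$ by the $l$-th regime path and by the same $W$. By localization and Gr\"onwall's inequality, both converge to the limit solution $X$ in probability, locally uniformly in time. By Assumptions \ref{Abd} and \ref{Aex}, the limit regime is constant near $T^I$, and $X$ leaves $\overline I$ immediately after $T^I$. So both exit times converge to $T^I$ in probability. The difference of the two payoff processes, each stopped at its own exit time, then tends to $0$ in probability, uniformly on $[0,N]$.

Given a stopping time for $x_l$ bounded by its $T_N$, use it for $x_l'$, truncated at the time $T_{N+1}\wedge T^I$ of that process. Truncation at $T_{N+1}$ has vanishing probability, and the payoffs are bounded. Now \eqref{trunc}, uniformity of $\varepsilon_N\to0$ and symmetry give the claim.

\textbf{Dependence on the age:} Let $x$ and $t<t'$ range over compact subsets of $I$ and $[0,\bar t_i)$. Apply Proposition \ref{DPP} with $\delta$ the minimum of $t'-t$, $\nu_1$ and the exit time from a small fixed ball around $x$. By equicontinuity, we may replace $X$ by $x$ and drop $\rho$ and $\Pi$, with an error $o(1)$ that is uniform as $t'-t\to0$. By \eqref{M}, $P(\nu_1<t'-t)\le\Lambda_i((t,t'))$ and, given $\{\tau\wedge\nu_1\ge t'-t\}$, a switch to $j$ at time $t'-t$ has probability $\Lambda_{ij}(\{t'\})$. Thus
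\[
V^*(x,t,i)=\max\Big\{g(x,i),V^*(x,t',i)+\sum_j\Delta_jV^*(x,t',i)\Lambda_{ij}(\{t'\})\Big\}+O\big(\Lambda_i((t,t'))\big)+o(1).
\]
Letting $t\uparrow t'$ gives the left limits and \eqref{jump}. Letting $t'\downarrow t$ gives right-continuity, because $V^*\ge g$.

\textbf{Boundary condition:} Let $(y,s)\to(x,t)$, with $x\in\partial I$ and $\Lambda_i(\{t\})=0$. The exit time of $X^i$ from $I$ tends to $0$ in probability, and the probability of a switch up to that time tends to $0$. So the stopped payoff process converges uniformly to $g(x,i)$ in probability, and \eqref{trunc} gives \eqref{bc}.
\end{proof}

\subsection{Viscosity solutions}
We place the irregular time dependence in the test function. Ishii \cite{Ish} and Lions and Perthame \cite{LP} used this idea for Hamiltonians that are integrable in time. Because of the atoms, we test only towards later ages. A \emph{right minimum} or \emph{right maximum} at $(x,t)$ is an extremum relative to some set $B_\epsilon(x)\times[t,t+\epsilon)$.

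\begin{defi}\label{visc}
An admissible $v$ is a viscosity solution of \eqref{HJB} if it satisfies \eqref{jump} and the following holds for all $z=(x,t,i)$ with $x\in I$, all $\psi\in C^2$ and all constants $c_j$. Put
\[
\phi(y,s)=\psi(y,s)-\sum_jc_j\Lambda_{ij}((t,s]),\qquad
\Gamma=(\partial_t\psi+\cL_i\psi)(x,t)-r(z)v(z)+\Pi(z).
\]
\begin{itemize}
\item[(a)] If $v(\cdot,\cdot,i)-\phi$ has a right minimum at $(x,t)$ and $c_j<\Delta_jv(z)$ for all $j$, then $\Gamma\le0$.
\item[(b)] If it has a right maximum at $(x,t)$, $c_j>\Delta_jv(z)$ for all $j$, and $v(z)>g(z)$, then $\Gamma\ge0$.
\end{itemize}
\end{defi}

\begin{remark}\label{same}
For continuous rates and continuous $v$, this is the usual notion. Indeed, \eqref{jump} reduces to $v\ge g$, and $\phi\in C^{2,1}$ with $\partial_t\psi=\partial_t\phi+\sum_jc_j\lambda_{ij}$. Letting $c_j\to\Delta_jv(z)$ gives the usual inequalities. Conversely, a strict right extremum is a limit of two-sided extrema after adding $\pm\epsilon/(s-t)$, and the derivative of this term has the favourable sign.
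\end{remark}

\begin{prop}\label{exist}
Under Assumption \ref{Aex}, $V^*$ is a viscosity solution of \eqref{HJB}.
\end{prop}
\begin{proof}
By Lemma \ref{cont}, only (a) and (b) remain. Normalize $\psi(x,t)=V^*(z)$. Let $\delta$ be the minimum of a small $u>0$, of $\nu_1$ and of the exit time from a small ball around $x$. Then $E\delta/u\to1$ as $u\to0$.

\textbf{Supersolution property:} In case (a), right-continuity gives, for stopping times $\eta\le\delta$,
\[
V^*(Z_\eta)\ge\psi(X_\eta,t+\eta)+\sum_jc_jM^j_\eta.
\]
Since $EM^j_\eta=0$, we have $|E[e^{-\rho_\eta}M^j_\eta]|\le Cu\Lambda_i((t,t+u])=o(u)$. By It\^o's formula,
\begin{equation}\label{loc}
E\Big[\int_0^\eta e^{-\rho_s}\Pi(Z_s)ds+e^{-\rho_\eta}V^*(Z_\eta)\Big]\ge V^*(z)+\Gamma E\eta+o(u),
\end{equation}
uniformly in $\eta$. Taking $\eta=\delta$ and using Proposition \ref{DPP}, we get $\Gamma\le0$.

\textbf{Subsolution property:} In case (b), inequality \eqref{loc} is reversed, and $e^{-\rho_s}(V^*-g)(Z_s)\ge\gamma>0$ for $s<\delta$. Proposition \ref{DPP} gives
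\[
0\le\sup_\tau E\big[\Gamma(\tau\wedge\delta)-\gamma1_{\{\tau<\delta\}}\big]+o(u).
\]
If $\Gamma<0$, the right-hand side is at most $\Gamma E\delta+o(u)<0$ for small $u$. Hence $\Gamma\ge0$.
\end{proof}

\subsection{The uniqueness result}
We show that every viscosity solution has the martingale properties of a value function. The first lemma is a local form of a fact that goes back to Lions \cite{Lions}.

\begin{lemma}\label{super}
Let $O\subset D\times\R$ be open. Let $U$ be a locally bounded, lower semicontinuous viscosity supersolution, in the usual sense, of $-\partial_tU-\cL_iU=0$ in $O$. Suppose that $U(y,s)\to U(x,t)$ as $(y,s)\to(x,t)$ with $s\ge t$. Then $U(X^i_s,t+s)$, stopped on leaving a compact set $K\subset O$, is a supermartingale.
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(O)$ equal to $1$ near $K$. Let $P_s$ be the semigroup of the diffusion on $\R^{n+1}$ with generator $\mathcal G=\chi^2(\partial_t+\cL_i)$, whose drift and diffusion factor are Lipschitz. Multiply $U$ by a nonnegative function in $C_c(O)$ equal to $1$ near $\supp\chi$. Then $U$ is a stationary supersolution of $\partial_s-\mathcal G=0$ on the whole space.

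For continuous, compactly supported $f\le U$, the function $P_sf$ is a continuous viscosity solution of this equation. Both functions vanish outside a large ball. For such operators, a subsolution lies below a supersolution if it does so on the parabolic boundary \cite[Theorem 8.2 and Example 3.6]{CIL}. Hence $P_sf\le U$, and $f\uparrow U$ gives $P_sU\le U$. So $U$ is a right-continuous supermartingale along this diffusion, which agrees with $(X^i_s,t+s)$ until it leaves $K$.
\end{proof}

For a viscosity solution $v$ and a regime $i$, define a signed measure in $t$ and an open set by
\begin{align*}
F(x,dt)&=(\Pi-rv)(x,t,i)\,dt+\sum_j\Delta_jv(x,t,i)\,\Lambda_{ij}(dt),\\
O_i&=\{(x,t)\in I\times(0,\bar t_i):\ v(x,t,i)\wedge v(x,t-,i)>g(x,i)\}.
\end{align*}

\begin{lemma}\label{frozen}
The process $Y_s=v(X^i_s,t+s,i)+\int_{(0,s]}F(X^i_u,t+du)$, stopped when $(X^i_s,t+s)$ leaves a compact subset of $I\times[0,\bar t_i)$, is a bounded supermartingale. Its Doob--Meyer increasing part $A$ does not charge $\{s:(X^i_s,t+s)\in O_i\}$. Moreover, $A$ jumps only where the first entry of the maximum in \eqref{jump} exceeds the second.
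\end{lemma}
\begin{proof}
Let $\mu_0(dt)=dt+\Lambda_i(dt)$ and $\epsilon>0$. On compact sets, $v$ is continuous in $x$ uniformly in the age. So there is $\delta>0$ such that the coefficients of $F(y,\cdot)$ and $F(x_0,\cdot)$ differ by less than $\epsilon/2$ when $|y-x_0|<2\delta$. For such $y$, put
\[
U^\pm(y,s)=v(y,s,i)+F(x_0,(0,s])\pm\epsilon\mu_0((0,s]).
\]
By \eqref{jump}, $U^-$ jumps only downwards, so it is lower semicontinuous. Suppose that $U^--\psi$ has a local minimum at $(y,a)$. Set $c_0=(\Pi-rv)(y,a,i)$ and $c_j=\Delta_jv(y,a,i)-\epsilon/2$. By right-continuity, for $s>a$ close to $a$,
\[
F(x_0,(a,s])-\epsilon\mu_0((a,s])\le c_0(s-a)+\sum_jc_j\Lambda_{ij}((a,s]).
\]
Definition \ref{visc}(a) therefore applies to $\psi-c_0(s-a)$, and gives $(\partial_t\psi+\cL_i\psi)(y,a)\le0$. By Lemma \ref{super}, $Y_s-2\epsilon\mu_0((t,t+s])$ is a supermartingale while $X^i$ stays within $\delta$ of $x_0$. The case $t=0$ follows by right-continuity. Restarting at the successive exit times and letting $\epsilon\to0$, we see that $Y$ is a supermartingale.

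In $O_i$, the maximum in \eqref{jump} is its second entry, so $U^+$ jumps only upwards. The same argument with Definition \ref{visc}(b) shows that $Y$ is also a submartingale from any rational time until the next exit from a compact subset of $O_i$. Hence $A$ is constant on these intervals, and countably many of them cover the set in the statement.

Finally, the jumps of $Y$ are functions of $X^i$ at deterministic times, so they are predictable. Thus $A_s-A_{s-}=Y_{s-}-Y_s$, which is the excess of the maximum in \eqref{jump} over its second entry.
\end{proof}

For $\epsilon\ge0$, let $\tau_\epsilon=\inf\{s\ge0:e^{-\rho_s}(v-g)(Z_s)\le\epsilon\}$. We say that $v$ has \emph{no pre-emption} if the maximum in \eqref{jump} always equals its second entry. This is automatic if there are no atoms. It is also automatic if $h$ does not depend on the regime, since the second entry is then an average of numbers that are at least $g$.

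\begin{lemma}\label{full}
Let $\eta$ be a bounded stopping time up to which $X$ stays in a compact subset of $I$. Then
\[
H_s=v(Z_s)+\int_0^s(\Pi-rv)(Z_u)du
\]
is a bounded supermartingale on $[0,\eta]$, and a martingale on $[0,\eta\wedge\tau_\epsilon]$ for $\epsilon>0$. If $v$ has no pre-emption, the latter also holds for $\epsilon=0$.
\end{lemma}
\begin{proof}
Up to and including $\nu_1$,
\[
H_s=Y_s+\sum_j\int_{(0,s]}\Delta_jv(X_u,t+u,i)\,dM^j_u.
\]
So $H+A$ is a martingale there, after stopping the age below $\bar t_i$.

Let $\epsilon>0$. For $0<s<\tau_\epsilon\wedge\nu_1$ the path lies in $O_i$. At the endpoint $v(X_s,(t+s)-,i)>g$, so $A$ does not jump. Hence $A$ vanishes up to $\tau_\epsilon\wedge\nu_1$. Before $\tau_0\wedge\nu_1$, the path lies in $O_i$ except at countably many times. With no pre-emption $A$ is continuous, so it vanishes up to $\tau_0\wedge\nu_1$.

Since $H$ is bounded, we can remove the restriction on the age and then concatenate over the successive switches.
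\end{proof}

\begin{teo}\label{main}
Let Assumptions \ref{Ahaz}--\ref{Abd} hold.
\begin{itemize}
\item[1)] A viscosity solution $v$ of \eqref{HJB} satisfying \eqref{bc} equals $V^*$ if and only if it satisfies \eqref{trans}. In that case $\tau_\epsilon$ is $\epsilon$-optimal for each $\epsilon>0$, and $\tau_0$ is optimal if $v$ has no pre-emption.
\item[2)] If Assumption \ref{Aex} also holds, then $V^*$ is the unique viscosity solution of \eqref{HJB} satisfying \eqref{bc} and \eqref{trans}.
\end{itemize}
\end{teo}
\begin{proof}
Condition \eqref{trans} is necessary by Proposition \ref{DPP}. For sufficiency, let $x\in I$ and note that
\[
e^{-\rho_s}v(Z_s)+\int_0^se^{-\rho_u}\Pi(Z_u)du=v(z)+\int_0^se^{-\rho_u}dH_u.
\]
By Assumption \ref{Abd} and \eqref{bc}, $v(Z_s)\to v(Z_{T^I})$ as $s\uparrow T^I<\infty$, almost surely. Exhausting $I$ by compact sets, Lemma \ref{full} and bounded convergence give, for $\tau\in\cS$,
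\[
v(z)\ge E_z\Big[\int_0^{\tau\wedge T_N}e^{-\rho_s}\Pi(Z_s)ds+e^{-\rho_\tau}v(Z_\tau)1_{\{\tau\le T_N\}}+e^{-\rho_{T_N}}v(Z_{T_N})1_{\{\tau>T_N\}}\Big].
\]
Equality holds for $\tau=\tau_\epsilon$ if $\epsilon>0$, or if $\epsilon=0$ and $v$ has no pre-emption.

Let $N\to\infty$. The last term vanishes by \eqref{trans}, and the integral converges by monotone convergence applied to $\Pi^\pm$. Since $v\ge g$ and $e^{-\rho_\tau}g(Z_\tau)1_{\{\tau<\infty\}}$ is integrable, we obtain $v(z)\ge J(z,\tau)$. By right-continuity, $e^{-\rho}(v-g)(Z)\le\epsilon$ at a finite $\tau_\epsilon$, so the equality gives $v(z)\le J(z,\tau_\epsilon)+\epsilon$. This proves 1). Statement 2) follows from 1), Lemma \ref{cont} and Propositions \ref{DPP} and \ref{exist}.
\end{proof}

\begin{remark}
We read \cite[Theorem 4.1]{OP} as a statement about solutions continuous up to $\partial I$, since its proof uses the solution as a continuous obstacle. There, $\inf r>0$, the discounted integral of $\Pi^+$ has finite mean, and the families $\{h(Z_\tau)\}$ and $\{v(Z_\tau)\}$ are uniformly integrable. As $T_N\to\infty$, these hypotheses imply Assumption \ref{Atail} and \eqref{trans}. There are no atoms, so by Remark \ref{same} that theorem is a special case of 1).
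\end{remark}

\begin{example}
The restriction on $\tau_0$ cannot be dropped. Let $I=D$, and let regime $1$ switch at age $1$ to an absorbing regime $2$. Take $r=1$, $(\Pi,h)=(1,0)$ in regime $1$, and $(\Pi,h)=(-1,1)$ in regime $2$. From age $t<1$ in regime $1$, stopping at $s<1-t$ yields $1-e^{-s}$, while any later time yields $1-2e^{-(1-t)}$. The value $1-e^{-(1-t)}$ is not attained.
\end{example}

\section{The one-dimensional case}\label{s5}
In this section we add the following hypothesis.

\begin{assumption}\label{A1d}
The processes $X$ and $W$ are one-dimensional, $I$ is an interval, and $\sigma(x,i)\neq0$ on $I\times\Theta$.
\end{assumption}

\begin{defi}
An age $t\in[0,\bar t_i)$ is regular for the regime $i$ if $\displaystyle\limsup_{s\downarrow0}\Lambda_i((t,t+s])/s<\infty$.
\end{defi}

Monotone functions are differentiable almost everywhere, so almost every age is regular. Atoms may accumulate at a regular age from the right, so a plain shift in time does not give a Lipschitz bound in the age. We derive this bound from a mean value formula for
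\[
\cH=m(y)\partial_s+\tfrac12\partial_y^2,\qquad m\text{ positive and Lipschitz}.
\]
The formula is a variant of the heat ball formula (see Watson \cite{Wat}), with a kernel of bounded variation in time. Let $p(y,s)=(2\pi s)^{-1/2}e^{-y^2/2s}$ and, for $s>0$,
\[
\xi=(1-y^4)_+(1-4s^2)_+,\qquad\Psi=p\,\xi^3,\qquad\kappa=\tfrac12\Psi_{yy}-\Psi_s.
\]
Set $\Psi=0$ for $s\le0$. For $R>0$, put
\[
\Psi^R(y,s)=R^{-1}\Psi(y/R,s/R^2),\qquad\kappa^R(y,s)=R^{-3}\kappa(y/R,s/R^2),\qquad e^R=(1-m)\Psi^R_s.
\]

\begin{lemma}\label{mv}
The function $\kappa$ is a probability density, positive exactly on $(-1,1)\times(0,\frac12)$, and $\iint|\kappa_s|<\infty$. Also, $\Psi^R_s\ge0$ where $0<9s\le y^2$. If $m(0)=1$, then
\begin{equation}\label{err}
\iint\big(|e^R|+s|e^R_s|\big)\,dy\,ds\le CR\Lip(m).
\end{equation}
In that case, let $u$ be c\`adl\`ag in $s\in[a,a+R^2/2]$ with values in $C([-R,R])$, and suppose that $\mu=-\cH u$ is a nonnegative measure in the open rectangle. Then
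\begin{equation}\label{MV}
u(0,a)=\int\Psi^R(y,s-a)\,d\mu+\iint(\kappa^R+e^R)(y,s)\,u(y,a+s)\,dy\,ds.
\end{equation}
\end{lemma}
\begin{proof}
With $\mathcal G=\frac12\partial_y^2-\frac ys\partial_y-\partial_s$, we have $\kappa=3p\,(\xi^2\mathcal G\xi+\xi\xi_y^2)$. Where $\xi>0$, the inequality $8s\le2/s$ gives
\[
\mathcal G\xi=(1-4s^2)\Big(\frac{4y^4}s-6y^2\Big)+8s(1-y^4)\ge(1-4s^2)\Big(\frac{2y^4}s+8s-6y^2\Big).
\]
This is positive, because $2y^4/s+8s\ge8y^2$. On the same set, $\kappa$ is $sp$ times a polynomial in $s$ and $y^2/s$, so $\kappa_s$ is integrable. If $9s\le y^2<1$, then $\partial_s\log\Psi\ge4/s-24s/(1-4s^2)>0$. The Gaussian bound $\int|y|(|\Psi^R_s|+s|\Psi^R_{ss}|)dy\le Cs^{-1/2}$ gives \eqref{err}.

To prove \eqref{MV}, test $\mu$ against $\Psi^{R'}(y,s-a)\chi(s-a)$, where $R'<R$ and the smooth function $\chi$ increases from $0$ to $1$ on $[\epsilon,2\epsilon]$. As $\epsilon\to0$, the term containing $\chi'$ tends to $u(0,a)$. The other terms give \eqref{MV} for $R'$, since $\frac12\Psi^{R'}_{yy}-m\Psi^{R'}_s=\kappa^{R'}+e^{R'}$. Then let $R'\uparrow R$. The case $m=u=1$ shows that $\iint\kappa=1$.
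\end{proof}

The next result is the central estimate. Its hypothesis says that $\mu$ acts only where $w(y,\cdot)$ is close to its minimum. The principle that a very large derivative leaves little room for contact with the obstacle also appears in the work of Andersson, Lindgren and Shahgholian \cite{ALS} on the no-sign obstacle problem. Here the obstacle has no spatial derivatives, so we work with time increments only.

\begin{prop}\label{key}
Let $\cI$ be a compact interval, $0<T\le1$, and let $w:[0,T]\to C(\cI)$ be c\`adl\`ag. Suppose that $\mu=-\cH w$ is a nonnegative measure in the interior of $\cI\times[0,T]$ and that, for some $M\ge0$ and $\delta>0$,
\begin{equation}\label{contact}
w(y,a)\vee w(y,a-)\le w(y,b)+M(a+b+\delta)\quad\text{for }(y,a)\in\supp\mu,\ b\in[0,T].
\end{equation}
Put $d(y,s)=\mathrm{dist}(y,\partial\cI)\wedge\sqrt{T-s}$. Then, with $C_*$ depending only on $m$,
\[
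d(y,s)^2\,|w(y,s)-w(y,0)|\le C_*(M+\|w\|_\infty)(s+\delta).
\]
\end{prop}
\begin{proof}
We choose, in this order, a large $A$, the number $\gamma=\gamma(A)$ of Step 4, a small $\epsilon\le\gamma$, and a small $\eta\le\epsilon/40$. In Steps 2--6, the positive constants $c,C,C_1$ are absolute and do not depend on these choices.

\textbf{Step 1: normalization.} The number
\[
K=\sup_{y\in\cI,\ 0\le a<b\le T}\frac{d(y,b)^2|w(y,b)-w(y,a)|}{b-a+\epsilon(a+\delta)}
\]
is finite. We suppose that $K>C_*(M+\|w\|_\infty)$ and derive a contradiction for large $C_*$.

For a small $\eta'$, choose $(y_0,a_0,b_0)$ where the quotient is at least $(1-\eta')K$. Put $d_0=d(y_0,b_0)\le1$ and $H_0=b_0-a_0$, so that $H_0\le4d_0^2/C_*$. We have $d\ge(1-\eta')d_0$ when $|y-y_0|\le\eta'd_0$ and $s\le b_0+(\eta'd_0)^2$. Replace $w$ by
\[
\frac{(1-\eta')^2d_0^2}{KH_0}\,w\Big(y_0+y\sqrt{H_0/m(y_0)},\ a_0+H_0s\Big).
\]
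Make the same change of variable in $m$, and divide it by $m(y_0)$. Set
\[
q=(a_0+\delta)/H_0,\qquad L=\eta'd_0\sqrt{(1\wedge m(y_0))/H_0}.
\]
Take $\eta'$ small and then $C_*$ large. On $[-L,L]\times[0,L^2]$ we obtain, for some sign $\varsigma\in\{-1,1\}$,
\begin{align}
&|w(y,b)-w(y,a)|\le b-a+\epsilon(q+a)\quad\text{for }a<b,\label{N1}\\
&\varsigma(w(0,1)-w(0,0))\ge(1-\eta)(1+\epsilon q),\label{N2}\\
&w(y,a)\vee w(y,a-)\le w(y,b)+\eta(q+a+b)\quad\text{for }(y,a)\in\supp\mu\text{ and all }b,\label{N3}\\
&m(0)=1,\qquad L\Lip(m)\le\eta,\qquad L\ge1/\eta,\qquad\|w\|_\infty\le\eta L^2.\label{N4}
\end{align}

\textbf{Step 2: a supersolution.} Fix $R$ and $S>R^2/2$, with $R<L$ and $S+1<L^2$. For $s\le S$, put
\[
B(y,s)=\varsigma(w(y,s+1)-w(y,s)),\qquad\bar B=1+\epsilon(q+S),\qquad\beta=\eta(q+2S+2).
\]
Then $|B|\le\bar B$. The function $B$ is a difference of two time translates of $w$. So $\cH B\ge0$ outside the translate of $\supp\mu$ belonging to the term with the plus sign. Near each point of that closed set, $B<\beta$ by \eqref{N3}.

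Where $\cH B\ge0$, we also have $\cH(B\vee\beta)\ge0$. To see this, mollify in $s$, which makes $B$ semiconvex in $y$, and apply the chain rule to smooth convex increasing approximations of $\cdot\vee\beta$. Hence $G=\bar B-(B\vee\beta)$ satisfies $\cH G\le0$.

Assume that $\beta\le\bar B/2$. Then $0\le(\bar B-B)/4\le G\le\bar B$, and Lemma \ref{mv} and \eqref{N2} give
\begin{equation}\label{small}
\iint\kappa^RG\le G(0,0)+C\eta\bar B\le\epsilon S+C\eta\bar B.
\end{equation}

\textbf{Step 3: $q$ is bounded.} Take $R=4$ and $S=9$. Then $\beta\le\bar B/2$, since $\eta\le\epsilon/40$. By \eqref{N1}, $B(y,s)+B(y,s+1)\le2+\epsilon(q+s)$. Therefore $G(y,s)+G(y,s+1)\ge\epsilon q/4$ for $s\in[1,2]$. The kernel $\kappa^R$ is bounded below on $[-1,1]\times[1,3]$, so \eqref{small} yields
\[
c\,\epsilon q\le9\epsilon+C\eta\big(1+\epsilon(q+9)\big).
\]
For small $\eta\le\epsilon/40$, it follows that $q\le C_1$.

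\textbf{Step 4: rigidity.} Call $(y_1,a,b)$ \emph{extremal} if, with $H=b-a$,
\[
H\ge1/A,\qquad0\le a\le AH,\qquad y_1^2\le AH,\qquad\varsigma(w(y_1,b)-w(y_1,a))\ge(1-\gamma)H.
\]
For $\gamma\le\frac12$, this and \eqref{N4} imply $H\le4\eta L^2$. We claim that, if $\gamma=\gamma(A)$ is small and $\epsilon,\eta\le\gamma$, every extremal triple satisfies
\begin{equation}\label{rigid}
|w(y,s)-w(y,a)-\varsigma(s-a)|\le H/A\quad\text{for }y^2\le AH,\ a\le s\le a+AH.
\end{equation}

Otherwise, take a sequence of counterexamples with $\gamma\to0$. Rescale each one parabolically about $(y_1,a)$, and divide $w$ by $H$, so that the triple becomes $(0,0,1)$ and $m(0)=1$. The domains exhaust $\R\times[0,\infty)$ and $\Lip(m)\to0$. Moreover, \eqref{N1}--\eqref{N3} hold with bounded $q$ and with new values of $\epsilon,\eta$ tending to $0$.

Fix $R$ and $S$ large in terms of $A$. By \eqref{small}, $G\to0$ in $L^1((-R,R)\times(0,R^2/2))$. The functions $y\mapsto\int_0^AG(y,s)ds$ are bounded, and their second derivatives are bounded above because $\cH G\le0$. So they are locally equi-Lipschitz and tend to $0$ locally uniformly. Hence $\int_0^A|B(y,s)-1|ds\to0$ locally uniformly in $y\in(-R,R)$.

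Now take any sequence of points $y$ in a compact subset of $(-R,R)$. By \eqref{N1}, a subsequence of $\varsigma(w(y,\cdot)-w(y,0))$ converges uniformly on $[0,A+1]$ to a $1$-Lipschitz function $f$. It satisfies $f(0)=0$ and $f(s+1)-f(s)=1$ on $[0,A]$, so $f(s)=s$. This contradiction proves \eqref{rigid}.

\textbf{Step 5: passing to the scale of first contact.} Define
\[
\mathcal Q_R=(-R,R)\times(\tfrac12,1+\tfrac12R^2),\qquad
\mathcal P=\begin{cases}\{y^2\le9(s-\frac12)\},&\varsigma=1,\\ \R^2,&\varsigma=-1.\end{cases}
\]
Let $R$ be the largest number not exceeding $L/4$ such that $\supp\mu\cap\mathcal P\cap\mathcal Q_R=\emptyset$.

We have $R\ge10$. Indeed, $(0,0,1)$ is extremal. For $A\ge100$ and $(y,s)\in\mathcal Q_{10}$, \eqref{rigid} gives $w(y,s)\ge w(y,0)+\frac14$ if $\varsigma=1$, and $w(y,s)\ge w(y,A)+1$ if $\varsigma=-1$. By \eqref{N3}, such a point is not in $\supp\mu$.

Subtract \eqref{MV} at $a=\frac12$ from \eqref{MV} at $a=1$, and multiply by $2\varsigma$. The contribution of $\mu$ is zero if $\varsigma=-1$. It is nonpositive if $\varsigma=1$, by the monotonicity of $\Psi^R$ outside the parabola. By \eqref{N1} and \eqref{N2}, $2\varsigma(w(0,1)-w(0,\frac12))\ge1-C\eta$. Hence
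\[
1-C\eta\le\iint(\kappa^R+e^R)\,\bar w_s,\qquad\text{where}\quad
\bar w(y,s)=2\varsigma\int_{1/2}^1\big(w(y,s+u)-w(y,u)\big)du.
\]
By \eqref{N1}, $|\bar w_s|\le C$ for $s\le1$ and $|\bar w|\le s+C\epsilon$ for all $s$. So $|\bar w|\le Cs$. Integrating by parts and using \eqref{err}, we get $|\iint e^R\bar w_s|\le C\eta$.

Let $\pi$ be the measure on triples $(y,a,b)$ obtained by counting the components $(a,b)$ of $\{s:\kappa^R(y,s)>\lambda\}$ and integrating over $y$ and $\lambda>0$. Then
\begin{equation}\label{layer}
1-C\eta\le\int\big(\bar w(y,b)-\bar w(y,a)\big)d\pi,\qquad\int(b-a)\,d\pi=1,\qquad\int d\pi=\tfrac12\iint|\kappa^R_s|=\frac C{R^2}.
\end{equation}
Since $\kappa>0$ near $s=0$, scaling gives an absolute $c>0$ such that the triples with $a\le R^2/20$ and $b-a\ge cR^2$ contribute at least $c$ to $\int(b-a)d\pi$.

The first integrand in \eqref{layer} is an average over $u\in[\frac12,1]$ of the increments $\varsigma(w(y,b+u)-w(y,a+u))$. Each is at most $b-a+C\epsilon R^2$. If all those belonging to the triples just described were below $(1-\gamma)(b-a)$, we would get $1-C\eta\le1-c\gamma+C\epsilon$. This is false for small $\epsilon$. So, with $A$ large in terms of $c$, there is an extremal triple $(y_1,a,b)$ with
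\[
|y_1|<R,\qquad a\le1+R^2/20,\qquad cR^2\le H=b-a\le R^2.
\]

\textbf{Step 6: contradiction.} Since $cR^2\le H\le4\eta L^2$, we have $2R\le L/4$. By maximality of $R$, there is a point
\[
(y,s)\in\supp\mu\cap\mathcal P\cap(\mathcal Q_{2R}\setminus\mathcal Q_R).
\]
For large $A$ it satisfies $y^2\le AH$ and $s\le AH$.

If $\varsigma=1$, then $s\ge R^2/9$, so $s-a\ge R^2/20$ because $R\ge10$. By \eqref{rigid},
\[
w(y,s)-w(y,a)\ge R^2/20-R^2/A\ge R^2/40.
\]
If $\varsigma=-1$, then \eqref{N1} gives $w(y,s)\ge w(y,a)-CR^2$. By \eqref{rigid},
\[
w(y,s)-w(y,a+AH)\ge\big((A-1)c-C\big)R^2\ge R^2.
\]
In both cases, \eqref{N3} bounds the left-hand side by $CA\eta R^2$. This is impossible for small $\eta$.
\end{proof}

We return to the HJB system. A function is \emph{locally semiconcave} if its second distributional derivative is locally bounded above. Such a function is DC.

\begin{lemma}\label{reduce}
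Let $v$ be a viscosity solution and let $t$ be regular for $i$. Then $v(\cdot,t,i)$ is locally H\"older in $I$. If every $v(\cdot,0,j)$ is locally H\"older, then $v(\cdot,t,i)$ is locally semiconcave, and $v(x,t+s,i)-v(x,t,i)=O(s)$ as $s\downarrow0$, locally uniformly in $x$.
\end{lemma}
\begin{proof}
Let $S(s)=P(\nu_1>s)$, starting from $(t,i)$. Put $Q_j(ds)=S(s-)\Lambda_{ij}(t+ds)$ and $Q=\sum_jQ_j=-dS$. Choose $T\le1$ with $t+T<\bar t_i$, $S(T)\ge\frac12$, and $\Lambda_i((t,t+s])\le Cs$ for $s\le T$.

\textbf{Change of variables:} We use the transformation of \cite{DK}. Near a given point of $I$, choose $C^2$ functions $\varphi_0,\varphi_1,\varphi_2$ with
\[
(\cL_i-r)\varphi_0=-\Pi,\qquad(\cL_i-r)\varphi_1=(\cL_i-r)\varphi_2=0,\qquad\varphi_1>0,\qquad(\varphi_2/\varphi_1)'>0.
\]
Let $y=\varphi_2/\varphi_1$ range over a compact interval $\cI$, and put $m=(\sigma y')^{-2}$, a Lipschitz function of $y$. Then $(\cL_i-r)(\varphi_1f(y))=\varphi_1f''(y)/2m$. Write $\hat f=(f-\varphi_0)/\varphi_1$, as a function of $y$, and set
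\[
u(\cdot,s)=S(s)\,\hat v(\cdot,t+s,i),\qquad f_j=\hat v(\cdot,0,j).
\]
We claim that
\begin{equation}\label{dist}
\mu=-\cH u-m\sum_jf_j\,dy\,Q_j(ds)\ \text{ is nonnegative and vanishes on the image of }O_i.
\end{equation}

Put $U(x,s)=S(s)v(x,t+s,i)$. By Lemma \ref{frozen} and integration by parts, for each $a$ the process
\[
U(X^i_s,a+s)+\int_0^s(S\Pi-rU)(X^i_{s'},a+s')ds'+\sum_j\int_{(0,s]}v(X^i_{s'},0,j)\,Q_j(a+ds')
\]
is locally a supermartingale. Integrate it against $\chi(a)da$, where $0\le\chi\in C_c^\infty(0,T)$, and write $U^\chi=\int U(\cdot,a)\chi(a)da$. The first term becomes $U^\chi(X^i_s)-sU^{\chi'}(X^i_s)+O(s^2)$, and the others become integrals in $ds'$ with continuous integrands. Testing $U^\chi$ from below and letting $s\to0$, we find, in the viscosity sense,
\[
(\cL_i-r)U^\chi\le U^{\chi'}-\Pi\int S\chi\,da-\sum_jv(\cdot,0,j)\int\chi\,dQ_j.
\]
In the variable $y$, this reads $\frac12(u^\chi)''\le m\big(u^{\chi'}-\sum_jf_j\int\chi\,dQ_j\big)$. The right-hand side is continuous. Subtracting its second primitive from $\frac12u^\chi$ leaves a concave function, so the inequality holds in distributions. On rectangles inside $O_i$ the process is a martingale, and equality holds. This proves \eqref{dist}.

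\textbf{Removing the source:} Extend $m$ and $f_j$ continuously by constants outside $\cI$, and let $P_s$ be the semigroup of $(2m)^{-1}\partial_y^2$. For $s\le1$, the time derivative of its kernel is bounded by $Cs^{-3/2}e^{-c|y-y'|^2/s}$ \cite[Chapter IV, \S13]{LSU}. Since $P_s1=1$, we get $\|\partial_sP_sf_j\|_\infty\le Cs^{-1+\beta/2}$. Here $\beta=0$ in general, and $\beta\in(0,1)$ if the $f_j$ are $\beta$-H\"older. The function
\[
u_0(y,s)=\sum_j\int_{(s,T]}P_{a-s}f_j(y)\,Q_j(da)
\]
is c\`adl\`ag with values in $C(\cI)$, and $\cH u_0=-m\sum_jf_j\,dy\,Q_j(ds)$. Moreover,
\[
|u_0(y,s)-u_0(y,0)|\le CQ((0,2s\wedge T])+Cs\int_{(2s,T]}a^{-1+\beta/2}Q(da).
\]
As $Q((0,s])\le Cs$, this is at most $Cs\log(e/s)$ if $\beta=0$, and at most $Cs$ if $\beta>0$. Thus, for $0<\delta\le T/2$, it is at most $CM_\delta(s+\delta)$, where $M_\delta=\log(e/\delta)$ in the first case and $M_\delta=1$ in the second.

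\textbf{Conclusion:} We have $u\ge S\hat g\ge\hat g-Cs$. On $\supp\mu$, either $u$ or its left limit equals the corresponding value of $S\hat g$. By \eqref{jump}, the jump of $u$ at $s$ has size at most $C\Lambda_i(\{t+s\})\le Cs$. So both $u$ and its left limit are at most $\hat g+Cs$ on $\supp\mu$. Hence $w=u-u_0$ satisfies \eqref{contact} with $M=CM_\delta$. Proposition \ref{key} gives, on any compact interval inside $\cI$,
\begin{equation}\label{time}
|u(y,s)-u(y,0)|\le CM_\delta\,\delta\quad\text{for }s\le\delta.
\end{equation}
Let $\bar u_\delta=\delta^{-1}\int_0^\delta u(\cdot,s)ds$. By \eqref{dist} and \eqref{time}, $\bar u_\delta''\le CM_\delta$.

In the general case, $\bar u_\delta$ is bounded, so it is locally $CM_\delta$-Lipschitz. Taking $\delta=|y-y'|$ gives $|u(y,0)-u(y',0)|\le C\delta\log(e/\delta)$, which proves the first statement. If the $f_j$ are H\"older, then $M_\delta=1$, and $\delta\to0$ gives $u(\cdot,0)''\le C$. Local semiconcavity is preserved by our $C^2$ change of variables, and \eqref{time} gives the bound in the age.
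\end{proof}

When age $0$ is not regular, we obtain H\"older continuity from the reflection coupling of Lindvall and Rogers \cite{LR}.

\begin{lemma}\label{holder}
If $h$ is locally H\"older and $v$ is a viscosity solution, then every $v(\cdot,0,j)$ is locally H\"older in $I$.
\end{lemma}
\begin{proof}
Let $x_0$ range over a compact subset of $I$, near which $h$ is $\beta$-H\"older with $\beta<1$. For small $R$, let $\omega(R)$ be the supremum, over all regimes and ages $t\le R$, of the oscillation of $v(\cdot,t,i)$ on $[x_0-R,x_0+R]$.

Fix $\lambda\le\frac12$, points $x>x'$ within $\lambda R$ of $x_0$, and an age $t\le\lambda R$. Run $X$ and $X'$ from these points with the same regime path, driven by $W$ and $-W$. Let $\eta$ be the minimum of $R/2$, their meeting time, and the first time that one of them leaves $(x_0-R,x_0+R)$.

The difference $\Delta=X-X'$ has bounded drift, and its diffusion coefficient is bounded away from $0$. For small $R$, It\^o's formula for $\Delta(4R-\Delta)$ gives $E\eta\le C\lambda R^2$. Since $E(X_\eta-x)^2+E(X'_\eta-x')^2\le CE\eta$, Markov's inequality gives $P(X_\eta\ne X'_\eta)\le C\lambda$.

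Apply Lemma \ref{full} to both processes up to $\eta\wedge\tau_\epsilon$, where $\tau_\epsilon$ is defined from $X$. We have a martingale for $X$ and a supermartingale for $X'$. On $\{\tau_\epsilon\le\eta\}$, the terminal value of $v$ along $X$ exceeds that along $X'$ by at most $C\epsilon+CR^\beta$. Otherwise the excess is at most $\omega(R)1_{\{X_\eta\ne X'_\eta\}}$. Letting $\epsilon\to0$ and exchanging the two processes, we obtain
\[
\omega(\lambda R)\le C\lambda\,\omega(R)+CR^\beta.
\]
Choose $\lambda$ with $C\lambda\le\lambda^\beta/2$. Iteration gives $\omega(R)\le C'R^\beta$.
\end{proof}

\begin{teo}\label{onedim}
\begin{itemize}
\item[1)] Let Assumptions \ref{Ahaz}--\ref{Abd} and \ref{A1d} hold. Let $v$ be a viscosity solution of \eqref{HJB}, for instance $V^*$ under Assumption \ref{Aex}. Suppose that $h$ is locally H\"older, or that age $0$ is regular for every regime. If $t$ is regular for $i$, then $v(\cdot,t,i)$ is locally semiconcave, hence DC, in $I$, and
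\[
v(x,t+s,i)-v(x,t,i)=O(s)\quad\text{as }s\downarrow0,\text{ locally uniformly in }x\in I.
\]
Moreover, smooth fit holds: if $v(x,t,i)=-h(x,i)$ and $h(\cdot,i)$ is differentiable at $x\in I$, then $\partial_xv(x,t,i)$ exists and equals $-h'(x,i)$.
\item[2)] Let the $\Lambda_{ij}$ be any measures satisfying Assumption \ref{Ahaz}, and suppose that $t$ is not regular for $i$. Let $X$ be Brownian motion on $I=D=\R$ and let $\Pi=0$. Then there are a constant $r>0$ and a bounded Lipschitz $h$ such that $V^*(\cdot,t,i)$ is not DC in any neighbourhood of $0$.
\end{itemize}
\end{teo}
\begin{proof}
1) Every $v(\cdot,0,j)$ is locally H\"older, by Lemma \ref{holder} or by the first statement of Lemma \ref{reduce}. The second statement of Lemma \ref{reduce} then gives semiconcavity and the bound in the age. A semiconcave function that is touched from below by a function differentiable at that point is itself differentiable there, with the same derivative.

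2) Choose $r\ge1$ so large that $Ee^{-r\nu_1}\le\frac14$ from age $0$ in every regime. For $l\ge1$, choose $s_l\le128^{-l}$ such that
\[
\Lambda_i((t,t+s_l])\ge2e^ra_l,\qquad\text{where }a_l=8^ls_l\le16^{-l}.
\]
Let $f_l$ consist of $n_l=\lfloor4^{-l}/(8\sqrt{s_l})\rfloor$ adjacent isosceles triangles of height $a_l$ and base $8\sqrt{s_l}$, placed in $I_l=[2\cdot4^{-l},3\cdot4^{-l}]$. Its slopes have size $a_l/(4\sqrt{s_l})\le1$. Put $f=\sum_lf_l$, $g(\cdot,i)=1+f$, and $g(\cdot,j)=0$ for $j\ne i$.

Fix $x\in I_l$. For $l'\neq l$, the distance from $x$ to $I_{l'}$ is at least $4^{-l'}$, so $f(y)\le f_l(y)+(y-x)^2$ for all $y$. Given $\tau$, let $\eta=\tau\wedge\nu_1$. After $\nu_1$, no reward is available before $\nu_2$. So the conditional payoff on $\{\nu_1\le\tau\}$ is at most $\frac12e^{-r\nu_1}$. Since $e^{-rs}(1+W_s^2)$ is a nonnegative supermartingale,
\[
J(x,t,i,\tau)\le1+E\sup_{s\le s_l}f_l(X_s)+a_lP(\eta\ge s_l)-\tfrac12e^{-r}P(\nu_1\le\tau\wedge s_l).
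\]
By \eqref{M},
\[
P(\nu_1\le\tau\wedge s_l)=E\Lambda_i((t,t+\eta\wedge s_l])\ge2e^ra_lP(\eta\ge s_l),
\]
so the last two terms have a nonpositive sum. As $E\sup_{s\le s_l}|W_s|\le2\sqrt{s_l}$, we conclude that
\[
1+f_l\le V^*(\cdot,t,i)\le1+f_l+a_l/2\quad\text{on }I_l.
\]
If $V^*(\cdot,t,i)$ were DC near $0$, then for large $l$ its derivative would vary by at least $a_l/(4\sqrt{s_l})$ between any two consecutive peaks of $f_l$. Its total variation on $I_l$ would be at least $(n_l-1)a_l/(4\sqrt{s_l})$, which is asymptotic to $2^l/32$. This contradicts bounded variation near $0$.
\end{proof}

If the transition rates exist and are locally bounded on $[0,\infty)$, every age is regular. Under Assumptions \ref{Aex} and \ref{A1d}, the value function of the inhomogeneous model of \cite{OP} is therefore DC at every age, for any continuous cost. For a Weibull duration with shape parameter below $1$, age $0$ is not regular, and statement 2) applies. We do not treat the merely measurable coefficients allowed in the verification result \cite[Theorem 5.1]{OP}, and we do not know whether Proposition \ref{key} holds in higher dimensions.

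\end{document}
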